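# WHICH KERNELS CAN MONITOR A TIME SERIES? NECESSARY AND SUFFICIENT CONDITIONS UNDER INVARIANCE PRINCIPLES AND MOMENT BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theorems for kernel control charts are often derived from general properties of the errors, such as Donsker's invariance principle, summable covariances or a moment inequality. We determine the càdlàg kernels for which these properties are enough, for stationary errors and a bandwidth proportional to the monitoring horizon. The invariance principle and summable covariances guarantee the Gaussian limit at all horizons if and only if the one-sided kernel is locally the sum of a function of bounded variation and the Fourier transform of an integrable function. For every other kernel there are a horizon and a strongly mixing sequence of triplewise independent signs which obeys the invariance principle, but whose false alarm probability tends to one along a subsequence, whatever the threshold. Some Hölder-1/2 kernels are of this kind. More generally, each property considered corresponds to one function space, and combining properties adds the spaces. For moments of order $p>2$ this characterization is proved for integrated weights.

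**Keywords:** Besov space, control chart, false alarm, invariance principle, limited independence, Wiener algebra.

## Introduction

Streams of returns, sensor readings or laboratory measurements are often monitored by comparing a weighted average of past observations with a threshold. The analyst chooses the weights, usually through a kernel $K$, but knows little about the errors $\epsilon_i$. The threshold should therefore be valid for a wide class of time series.

Steland (2004) based such thresholds on the process

$$\mathbb M_N(s)=\frac1{\sqrt N}\sum_{i=1}^{[Ns]}K\Big(\frac{i-[Ns]}h\Big)\epsilon_i,\qquad s\in[0,1],\qquad N/h\to\zeta .$$

For Lipschitz kernels and polynomially mixing errors he obtained a Gaussian limit, and he stressed that it involves the errors only through their second moments. This suggests a question. For which kernels does the *validity* of the approximation follow from second moments and the asymptotic normality of ordinary partial sums?

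Since the kernel is cut off at the present time, the relevant function is $k(x)=K(-x)\mathbf 1(x\ge0)$. Two classical arguments are available. If $k$ belongs to the space $BV$ of functions of bounded variation, summation by parts reduces the problem to Donsker's invariance principle. If $k$ belongs to the Wiener algebra $A$ of Fourier transforms of integrable functions, Fourier inversion controls $\mathbb M_N$ through second moments, as in Parzen (1962) and Bierens (1983).

We show that, under these two assumptions on the errors, the two arguments exhaust the possibilities. Let the errors be strictly stationary with finite variance. A càdlàg $k$ gives the Gaussian limit for all $\zeta$ and all errors of a given type exactly when it belongs locally to the following space, where $B^{1/2}_{2,1}$ is a Besov space.

| Partial sums converge to Brownian motion | No further condition | Variances $O(n)$ | Summable covariances |
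|---|---|---|---|
| in finite-dimensional distributions | $\{0\}$ | $B^{1/2}_{2,1}$ | $A$ |
| in $D[0,1]$ | $BV$ | $B^{1/2}_{2,1}+BV$ | $A+BV$ |

For integrated weights, the same additive rule covers moment inequalities of every order $p\ge2$. The main work is necessity. For each kernel outside the space we construct strongly mixing signs which satisfy the assumptions, but for which $\sup|\mathbb M_N|$ diverges in probability along a subsequence. The signs conceal rare, short bursts of drift. The Hahn–Banach theorem supplies a burst shape which the kernel detects and the assumptions do not.

Earlier results on weighted sums give sufficient conditions on the weights. Norvaiša and Račkauskas (2019) allow finite $r$-variation, $r<2$, for linear processes with i.i.d. innovations. Heinrichs (2026) treats Lipschitz kernels and shrinking bandwidths under geometric physical dependence. Radulović and Wegkamp (2018) use integration by parts to transfer convergence of stationary empirical processes to classes of bounded variation. We know of no earlier characterization of the kernels under the assumptions studied here.

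On the negative side, Giraudo and Volný (2014) constructed a $\beta$-mixing sequence which satisfies the central limit theorem but not the invariance principle. We borrow their device of superposing independent sparse coboundaries. Narayanan (2022) showed that triplewise independent walks can have unusually large maxima. Our Wiener algebra case has a precursor in the spectral criteria of Kawata and Kubo (1970) and Kubo (1970) for sample continuity of weakly stationary processes. The duality argument is in the tradition of Pietsch (1967), Figà-Talamanca and Gaudry (1967), and Marcus and Pisier (1981).

Section 1 defines the procedure, and Section 2 lists the assumptions with their function spaces. Section 3 proves the characterization and derives sharp Hölder exponents. Section 4 draws the consequences for stopping rules.

## 1. Model and monitoring rule

A deterministic mean only adds a deterministic function to $\mathbb M_N$, so we consider the in-control observations $\epsilon_1,\dots,\epsilon_N$. Let $h=h_N>0$ satisfy $N/h\to\zeta\in(0,\infty)$. We allow two types of weights,

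$$k_h(l)=k(l/h)\quad\text{(sampled)},\qquad k_h(l)=h\int_{l/h}^{(l+1)/h}k(x)\,dx\quad\text{(integrated)}.$$

The first type is that of Steland (2004), and the second is that of Gasser and Müller (1979). Both vanish for integers $l<0$. Put

$$\mathbb M_N(s)=\frac1{\sqrt N}\sum_{i=1}^{[Ns]}k_h([Ns]-i)\,\epsilon_i,\qquad S_N^*=\inf\{s\in[0,1]:\mathbb M_N(s)>c\},$$

with $\inf\emptyset=\infty$. The two-sided rule uses $|\mathbb M_N|$. The candidate limit is

$$\mathbb M_\zeta(s)=\sigma\int_0^sk(\zeta(s-u))\,dB(u),$$

where $B$ is standard Brownian motion and $\sigma$ is the constant in (E) below.

## 2. Assumptions

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, function or sequence, and $C$ for a constant that may change from line to line. The following two conditions are always in force.

- **(K)** The real function $k$ vanishes on $(-\infty,0)$ and is right-continuous with left limits.
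- **(E)** $\{\epsilon_i\}$ is strictly stationary and centered with finite variance. The finite-dimensional distributions of $B_n(t)=n^{-1/2}\sum_{i=1}^{[nt]}\epsilon_i$ converge to those of $\sigma B$ for some $\sigma>0$.

Changing $k$ at finitely many points changes $\mathbb M_N$ by at most $C\max_{i\le N}|\epsilon_i|/\sqrt N=o_P(1)$. Thus the uniform kernel is covered as well.

The optional conditions on the errors are the following, where $2\le p<\infty$.

- **(D)** $B_n\Rightarrow\sigma B$ in $D[0,1]$.
- **(V$_p$)** $\|\epsilon_1+\dots+\epsilon_n\|_p\le C\sqrt n$ for all $n$.
- **(C$_p$)** $\|\sum_ia_i\epsilon_i\|_p\le C\|a\|_2$ for all finitely supported real sequences $a$.

Summable covariances imply (C$_2$). The mixing assumptions of Steland (2004) imply (V$_4$), by Yokoyama (1980). Stationary martingale differences in $L^p$ satisfy (C$_p$), by Burkholder's inequality.

Let $1/p+1/q=1$ and $\omega_q(g,t)=\sup_{|u|\le t}\|g(\cdot+u)-g\|_q$. To each condition $H$ we attach a space $\mathcal K(H)$ of real functions on $\mathbb R$.

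- $\mathcal K(\mathrm D)=BV$ consists of the functions $x\mapsto\nu((-\infty,x])$, where $\nu$ is a finite signed measure.
- $\mathcal K(\mathrm V_p)=B^{1/2}_{q,1}$ consists of the $g$ with finite norm $\|g\|_q+\sum_{j\ge0}2^{j/2}\omega_q(g,2^{-j})$.
- $\mathcal K(\mathrm C_p)=A_{2,q}$ consists of the sums $\sum_ma_m*b_m$ with $\sum_m\|a_m\|_2\|b_m\|_q<\infty$.

Normed by the infimum of the last sum over all representations, $A_{2,q}$ is a Banach space. By Young's inequality it embeds in $L^r$, where $1/r=1/2-1/p$. By Plancherel's theorem $A_{2,2}=A$, whose members are continuous.

Let $\mathcal H$ be a finite set of optional conditions, and put $\mathcal K(\mathcal H)=\sum_{H\in\mathcal H}\mathcal K(H)$, with $\mathcal K(\emptyset)=\{0\}$. A point is *$\mathcal H$-regular* if, on some neighbourhood of it, $k$ agrees almost everywhere with a constant plus a member of $\mathcal K(\mathcal H)$. Otherwise it is *$\mathcal H$-singular*. Negative points are always regular.

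For sufficiency we need one condition linking the weights and $\mathcal H$.

- **(W)** The weights are integrated, or they are sampled and every exponent $p$ occurring in $\mathcal H$ equals 2.

## 3. The kernel-weighted partial sum process

**Theorem 3.1.** *Assume (K) and (W). The following are equivalent.*

*(i) For every $\zeta$, every bandwidth sequence with $N/h\to\zeta$, and all errors satisfying (E) and $\mathcal H$, we have $\mathbb M_N\Rightarrow\mathbb M_\zeta$ in $D[0,1]$, with a continuous limit.*

*(ii) In all these situations, $\sup_s|\mathbb M_N(s)|=O_P(1)$.*

*(iii) Every point is $\mathcal H$-regular.*

*The equivalence persists if (C$_2$) is replaced, as a condition on the errors, by summability of the covariances or by absence of correlation.*

Clearly (i) implies (ii). The other assertions follow from Theorems 3.2 and 3.3, which treat a fixed $\zeta$.

### 3.1. Weak convergence for regular kernels

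Write $a_u=u^{-1/2}\mathbf 1_{[0,u)}$ for $0<u\le1$, and $\chi_j=2^j\mathbf 1_{[0,2^{-j})}$.

**Lemma 3.1.** *(i) Every $g\in B^{1/2}_{q,1}$ can be written as $\sum_ma_{u_m}*b_m$ with $\sum_m\|b_m\|_q<\infty$. In particular, $B^{1/2}_{q,1}\subset A_{2,q}$. Conversely, $a_u*b$ has Besov norm at most $C\|b\|_q$, uniformly in $u$.*

*(ii) Each $\mathcal K(H)$ contains $C_c^\infty$ and is closed under multiplication by $C_c^\infty$.*

*Proof.* (i) Since $\chi_j*\chi_j*g\to g$ in $L^q$, telescoping gives

$$g=\chi_0*\chi_0*g+\sum_{j\ge0}(\chi_{j+1}+\chi_j)*g_j,\qquad g_j=(\chi_{j+1}-\chi_j)*g. \tag{1}$$

Here $\|g_j\|_q\le2\omega_q(g,2^{-j})$ and $\chi_j=2^{j/2}a_{2^{-j}}$, which gives the representation. The converse follows from $\|a_u*b\|_q\le\|b\|_q$ and $\omega_q(a_u*b,t)\le2u^{-1/2}\min(t,u)\|b\|_q$.

(ii) The inclusion of $C_c^\infty$ is immediate, using (i). Let $\phi\in C_c^\infty$. The multiplication property is clear for $BV$. For the Besov space use $\omega_q(\phi g,t)\le\|\phi\|_\infty\omega_q(g,t)+t\|\phi'\|_\infty\|g\|_q$. For $A_{2,q}$ write $\phi=\int\Phi(t)e_t\,dt$, with $e_t(x)=e^{itx}$ and $\Phi\in L^1$. Then

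$$\phi\cdot(a*b)=\int\operatorname{Re}\big[\Phi(t)\,(e_ta)*(e_tb)\big]\,dt$$

is a Bochner integral in $A_{2,q}$, of norm at most $2\|\Phi\|_1\|a\|_2\|b\|_q$. □

**Theorem 3.2.** *Assume (K), (W), (E) and $\mathcal H$. If every point of $[0,\zeta]$ is $\mathcal H$-regular, then $\mathbb M_\zeta$ has a continuous version and $\mathbb M_N\Rightarrow\mathbb M_\zeta$ in $D[0,1]$.*

*Proof.* If $\mathcal H$ is empty, then $k$ vanishes near $[0,\zeta]$ and there is nothing to prove. Otherwise, a partition of unity and Lemma 3.1 give a $\phi\in C_c^\infty$, equal to 1 near $[0,\zeta]$, such that $\phi k=\sum_Hk_H$ almost everywhere, with $k_H\in\mathcal K(H)$. If all exponents equal 2, the identity holds everywhere by right-continuity. Replacing $k$ by $\phi k$ changes neither $\mathbb M_\zeta$ nor, for large $N$, $\mathbb M_N$. We make this replacement.

Let $\mu_N$ be the signed measure which gives mass $h^{-1/2}\epsilon_i$ to the cell $((i-1)/h,i/h]$, for $1\le i\le N$. For sampled weights the mass sits at $i/h$. For integrated weights it is spread uniformly over the cell. Put $U_N(y)=\mu_N((-\infty,y])$ and $X_N=k*\mu_N$. Then

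$$\mathbb M_N(s)=(h/N)^{1/2}X_N([Ns]/h).$$

Let $w(X,\delta)=\sup_{|t-t'|\le\delta}|X(t)-X(t')|$. We first show that, for every $\eta>0$,

$$\lim_{\delta\to0}\limsup_NP(w(X_N,\delta)>\eta)=0. \tag{2}$$

It suffices to treat each $k_H*\mu_N$. For $H=(\mathrm D)$ we have $k_H*\mu_N(t)=\int U_N(t-x)\,dk_H(x)$. Its modulus is at most $w(U_N,\delta)\int|dk_H|$, and (D) applies.

For the other conditions we claim that

$$E\int|a*\mu_N(y)|^p\,dy\le C\|a\|_2^p, \tag{3}$$

for all $a\in L^2$ under (C$_p$), and for all $a=a_u$ under (V$_p$). For sampled weights $p=2$, and (3) follows by integrating

$$E|a*\mu_N(y)|^2\le Ch^{-1}\sum_{i\le N}a(y-i/h)^2 .$$

For integrated weights put $\vartheta(y)^2=\int_0^{N/h}a(y-z)^2dz$. The $p$-th moment of $a*\mu_N(y)$ is then at most $C\vartheta(y)^p$. Under (C$_p$) this follows from the Cauchy–Schwarz inequality on each cell. Under (V$_p$), split the window $(y-u,y]\cap(0,N/h]$ into a run of whole cells and at most two pieces of cells. Apply (V$_p$) to the run, and use $h^{1/2}\ell\le\ell^{1/2}$ for a piece of length $\ell\le1/h$. Since $\int\vartheta^p\le\|a\|_2^{p-2}\int\vartheta^2=(N/h)\|a\|_2^p$, the claim follows.

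Now write $k_H=\sum_ma_m*b_m$, where (3) applies to each $a_m$, $\|a_m\|_2=1$ and $\sum_m\|b_m\|_q<\infty$. Hölder's inequality and (3) give

$$E\,w(k_H*\mu_N,\delta)\le C\sum_m\omega_q(b_m,\delta).$$

The right side tends to 0 with $\delta$, by dominated convergence. This proves (2).

We turn to the finite-dimensional distributions. By (E) and stationarity, those of $U_N$ converge to those of $U(y)=\sigma B((y\vee0)\wedge\zeta)$. For $g\in C_c^\infty$,

$$g*\mu_N(t)=\int g'(t-y)U_N(y)\,dy .$$

Replacing $U_N(y)$ by $U_N(\delta[y/\delta])$ causes an error which tends to 0 in probability as $N\to\infty$ and then $\delta\to0$. This follows from (D), or else from (V$_2$), which is implied by every other optional condition. Hence the finite-dimensional distributions of $g*\mu_N$ converge to those of $\sigma\int_0^\zeta g(t-y)\,dB(y)$.

Take $g=\phi_\delta*k$, where $\phi_\delta$ is a smooth probability density supported in $[-\delta,\delta]$. Then $\sup|X_N-g*\mu_N|\le w(X_N,\delta)$, and $g\to k$ in $L^2$ as $\delta\to0$. By (2) and Billingsley (1968, Th. 4.2), the same convergence holds with $k$ in place of $g$. Finally, $[Ns]/h\to\zeta s$ uniformly and $\mathbb M_N(0)=0$. Brownian scaling, (2) and Billingsley (1968, Th. 15.5) complete the proof. □

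### 3.2. Divergence for singular kernels

For $f=F'$ with $F\in C_c^\infty$, put $(a\star f)(y)=\int a(z)f(y+z)\,dz$ and define

$$|f|_{\mathrm D}=\|F\|_\infty,\qquad |f|_H=\sup_{a\in\mathcal A_H}\|a\star f\|_p\quad\text{for }H=(\mathrm V_p),(\mathrm C_p).$$

For (C$_p$), $\mathcal A_H$ is the closed unit ball of $L^2[0,1]$. For (V$_p$), it is $\{0\}\cup\{a_u:0<u\le1\}$. Both sets are weakly compact.

**Lemma 3.2.** *Let $x_0$ be $\mathcal H$-singular, let $I\ni x_0$ be a bounded open interval, and let $\delta,R>0$. There is an $F\in C_c^\infty(I)$ such that $f=F'$ satisfies $\int kf\ge R$ and $|f|_H\le\delta$ for all $H\in\mathcal H$.*

*Proof.* Suppose not. By homogeneity, $|\int kf|\le C\max_H|f|_H$ for all such $f$, where an empty maximum is 0.

Let $\Omega_{\mathrm D}=\bar I$ and $g_\omega=\mathbf 1_{[\omega,\infty)}$. For the other conditions let $\Omega_H$ be the product of $\mathcal A_H$ and the closed unit ball of $L^q$, with the weak topologies, and let $g_{(a,b)}=a*b$. Each $\Omega_H$ is compact and metrizable.

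The function $Tf(\omega)=\int g_\omega f$ equals $-F(\omega)$ in the first case and $\int b\,(a\star f)$ in the second. It is continuous. Indeed, if $a_n\to a$ weakly, then $a_n\star f\to a\star f$ pointwise and boundedly, with supports in a fixed compact set, and hence in $L^p$. Moreover, $\max_{\Omega_H}|Tf|=|f|_H$.

Thus $Tf\mapsto\int kf$ is a bounded linear functional on a subspace of the continuous functions on the disjoint union of the $\Omega_H$. The Hahn–Banach and Riesz theorems give finite signed measures $\nu_H$ with

$$\int kf=\sum_H\int k_Hf,\qquad k_H=\int g_\omega\,d\nu_H(\omega).$$

We check that $k_H\in\mathcal K(H)$. This is clear for (D). In the other cases the weak and norm Borel sets coincide by separability, and $(a,b)\mapsto a*b$ is norm continuous into $A_{2,q}$. So the integral exists in $A_{2,q}$ in Bochner's sense. For (V$_p$), Minkowski's inequality and Lemma 3.1(i) also bound its Besov norm.

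The function $k-\sum_Hk_H$ has distributional derivative zero on $I$, so it is constant there. This makes $x_0$ regular, a contradiction. □

**Theorem 3.3.** *Assume (K), use either type of weights, and let $N/h_N\to\zeta$. Suppose that some $x_0<\zeta$ is $\mathcal H$-singular. Then there are errors $\{\epsilon_i\}$ and integers $N_j\to\infty$ with the following properties.*

*(i) The errors take the values $\pm1$, are strongly mixing, have the same joint law as $\{-\epsilon_i\}$, and satisfy (E) and $\mathcal H$.*

*(ii) For every $x\in(x_0/\zeta,1]$, $\sup_{s\le x}|\mathbb M_{N_j}(s)|\to\infty$ in probability.*

*(iii) If $\mathcal H$ contains some (C$_p$), then any three of the errors are independent, and (ii) holds without the absolute value.*

*Proof.* **Step 1: bursts.** Let $\bar p$ be the largest exponent in $\mathcal H$, or 2 if there is none. For $j\ge1$ put

$$\eta_j=\frac{2^{-j}}{10\sqrt{\bar p}},\qquad\delta_j=\frac{\eta_j}{j^2}.$$

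We construct independent sequences $Z^j$, called levels, and omit the index $j$ from their ingredients. By Lemma 3.2, choose $F\in C_c^\infty(x_0-\delta,x_0+\delta)$ such that $f=F'$ satisfies $\int kf\ge2j$ and $|f|_H\le\delta$ for all $H\in\mathcal H$. For $h=h_{N_j}$ define

$$L=[3\delta h],\qquad\lambda=j/h,\qquad\psi(l)=\sqrt h\,\{F((l+1)/h)-F(l/h)\}.$$

Take $N_j\ge j$ so large that the following hold:

- $\lambda\le1$, $L\ge\delta h$, $\max|\psi|\le2^{-j}$ and $4\|f'\|_2/h\le\delta$;
- both $\psi$ and $l\mapsto F(l/h)$ vanish outside a set $\Lambda$ of $L$ consecutive integers;
- $R:=h^{-1/2}\sum_lk_h(l)\psi(l)\ge j$.

The last requirement can be met because $R=\int k_h([hx])f(x)\,dx\to\int kf$. Note that $2L\le h$ and $L\lambda\le3\eta_j<1/4$.

Mark each integer $m$ independently with probability $\lambda$. Call a marked site *active* if no other marked site lies at distance less than $L$. Let $\theta_m$ be uniform on $[-1,1]$, independent of each other and of the marks. Put

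$$\xi_m=\theta_m\mathbf 1(m\text{ active}),\qquad Z_i^j=\sum_m\xi_m\psi(m-i).$$

At most one summand is nonzero. Hence $|Z_i^j|\le2^{-j}$, and $Z=\sum_jZ^j$ is stationary and bounded by 1. The $\xi_m$ are uncorrelated, and $E\xi_m^2\ge\lambda(1-2L\lambda)/3\ge\lambda/6$.

**Step 2: moments.** Let (V$_p$) or (C$_p$) belong to $\mathcal H$. Let $a$ be the indicator of a finite interval of integers in the first case, and any finitely supported sequence in the second. We claim that

$$\Big\|\sum_ia_iZ_i^j\Big\|_p\le3\sqrt p\,\eta_j\|a\|_2. \tag{4}$$

The sum equals $\sum_m\xi_md_a(m)$, where $d_a(m)=\sum_ia_i\psi(m-i)$.

First suppose that $a\neq0$ is supported on $2L$ consecutive integers. Define $\tilde a=\sqrt h\,a_i$ on $[-i/h,(1-i)/h)$. Then $d_a(m)=(\tilde a\star f)(m/h)$, and $\tilde a/\|a\|_2$ is a translate of a member of $\mathcal A_H$. The function $\tilde a\star f$ has $L^p$ norm at most $\delta\|a\|_2$. It is supported in an interval of length 2, and its derivative is bounded by $\|f'\|_2\|a\|_2$. Comparing it with the step function through its grid values gives

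$$\Big(h^{-1}\sum_m|d_a(m)|^p\Big)^{1/p}\le\big(\delta+4\|f'\|_2/h\big)\|a\|_2\le2\delta\|a\|_2. \tag{5}$$

For general $a$, partition $\mathbb Z$ into blocks $J$ of length $L$, and let $a^J$ be the restriction of $a$ to $J-\Lambda$. Then $d_a=d_{a^J}$ on $J$, inequality (5) applies to $a^J$, and $\sum_J\|a^J\|_2^2\le2\|a\|_2^2$. Each block contains at most one active site. Khintchine's inequality, conditionally on the $|\xi_m|$, and Minkowski's inequality give

$$\Big\|\sum_m\xi_md_a(m)\Big\|_p^2\le p\sum_J\Big\|\sum_{m\in J}\xi_m^2d_a(m)^2\Big\|_{p/2}\le p\sum_J\Big(\lambda\sum_{m\in J}|d_a(m)|^p\Big)^{2/p}\le8pj\delta^2\|a\|_2^2 .$$

This proves (4).

**Step 3: partial sums and mixing.** By telescoping,

$$\sum_{i=1}^nZ_i^j=T_0^j-T_n^j,\qquad T_n^j=\sqrt h\sum_m\xi_mF((m-n)/h).$$

Here $|T_n^j|\le\sqrt h\|F\|_\infty$ and $P(T_n^j\ne0)\le3\eta_j$. By the Borel–Cantelli lemma, $\sum_jT_n^j$ is almost surely a finite sum. It is stationary in $n$, so

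$$\sum_{i=1}^nZ_i=O_P(1). \tag{6}$$

Suppose that (D) belongs to $\mathcal H$. If $n\le L$, then $T_0^j,\dots,T_n^j$ all vanish outside an event of probability at most $2L\lambda\le6\eta_j$. If $n>L$, they are bounded by $\delta\sqrt h\le\sqrt{\delta_jn}$. Thus, outside an event of probability at most $6\sum_{j>j_0}\eta_j$, the levels $j>j_0$ contribute at most $2\sqrt n\sum_{j>j_0}\sqrt{\delta_j}$ to each of the first $n$ partial sums. The levels $j\le j_0$ contribute a bounded amount. Letting $n\to\infty$ and then $j_0\to\infty$ gives

$$\max_{m\le n}\Big|\sum_{i=1}^mZ_i\Big|=o_P(\sqrt n)\qquad\text{if (D) belongs to }\mathcal H. \tag{7}$$

Each $Z_i^j$ depends only on the marks and the $\theta_m$ in a window of at most $3L$ sites, so $Z^j$ is $3L$-dependent. Its past and future share at most $3L$ sites. Removing all marks from these sites makes past and future independent, and changes them with probability at most $9\eta_j$. The strong mixing coefficients of $Z^j$ are therefore at most $27\eta_j$, and they vanish at large lags.

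For independent sequences, the mixing coefficient of the joint sequence is at most the sum of the individual coefficients (Bradley 2005, Section 5). By dominated convergence, $Z$ is strongly mixing.

**Step 4: the signs.** We introduce a centered stationary Gaussian sequence $G$, independent of all levels. If $\mathcal H$ contains no (C$_p$), let $G$ be i.i.d. standard normal.

Otherwise we use $G$ to cancel the covariances $r(n)=EZ_0Z_n$. Normalize spectral densities so that white noise of variance one has density 1. The density of $Z^j$ is a trigonometric polynomial, and by (4) it is at most $9\bar p\eta_j^2$. Hence $Z$ has a continuous spectral density $\varphi$ with $0\le\varphi\le0.03$. Put

$$\rho(0)=1,\qquad\rho(n)=-\sin(\pi r(n)/2)\quad(n\ne0).$$

These are the Fourier coefficients of $1-\frac\pi2(\varphi-r(0))$ plus a remainder. The absolute sum of the coefficients of the remainder is at most $\sum_n|r(n)|^3\le0.03^3$, by Parseval's identity. So $\rho$ is a covariance function with a continuous spectral density taking values in $[1/2,3/2]$. Let $G$ have this covariance function.

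In both cases $G$ has a continuous positive spectral density, and is therefore strongly mixing (Kolmogorov and Rozanov 1960). Put $\kappa_i=\operatorname{sign}G_i$. Using further i.i.d. uniform variables, let the $\epsilon_i$ be conditionally independent signs, given $G$ and all levels, with means $(\kappa_i+Z_i)/2$. This sequence is stationary, symmetric in law and strongly mixing.

If $\mathcal H$ contains some (C$_p$), the arcsine formula gives $E\kappa_0\kappa_n=\frac2\pi\arcsin\rho(n)=-r(n)$ for $n\ne0$. Hence $E\epsilon_0\epsilon_n=0$. Odd moments vanish by symmetry, so any three of the signs are independent.

Write

$$\epsilon_i=\tfrac12Z_i+Q_i,\qquad Q_i=\tfrac12\kappa_i+\epsilon_i',\qquad\epsilon_i'=\epsilon_i-\tfrac12(\kappa_i+Z_i).$$

For every $p<\infty$ and every finitely supported $a$,

$$E\Big(\Big|\sum_ia_iQ_i\Big|^p\,\Big|\,\text{all levels}\Big)\le C_p\|a\|_2^p. \tag{8}$$

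For the $\epsilon_i'$ this follows from Hoeffding's inequality, applied conditionally. For the $\kappa_i$, represent $G$ as a sum of independent Gaussian sequences $G'$ and $G''$, where $G''$ is i.i.d. $N(0,1/4)$ and $G'$ has spectral density at most $5/4$. Then $E(\kappa_i\mid G')=\Psi(G_i')$ for an odd Lipschitz function $\Psi$. Hoeffding's inequality bounds $\sum a_i(\kappa_i-\Psi(G'_i))$. The sum $\sum a_i\Psi(G_i')$ is a centered function of a standard Gaussian vector with Lipschitz constant at most $C\|a\|_2$. Gaussian concentration completes the proof of (8).

By (4) and (8), the errors satisfy every moment condition in $\mathcal H$. Next, $Q$ is stationary and strongly mixing, and

$$\operatorname{Var}\sum_{i=1}^nQ_i=\tfrac14\operatorname{Var}\sum_{i=1}^n\kappa_i+nE(\epsilon_0')^2 .$$

The spectral density of $\kappa$ is $1$ or $1+r(0)-\varphi$, so this variance is asymptotic to $\sigma^2n$ for some $\sigma>0$. Mixing gives asymptotically independent increments. Inequality (8) with $p=4$ gives uniformly integrable squares and tightness. Hence $Q$ satisfies the invariance principle (Billingsley 1968, Ths. 12.2 and 19.2). Now (6) gives (E), and (7) gives (D) when it is required. This proves (i).

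**Step 5: alarms.** Fix $x\in(x_0/\zeta,1]$ and $x_1\in(x_0,\zeta x)$. At level $j$ put

$$\mathcal W=\{m\in\mathbb Z:x_1h\le m\le xN_j\},$$

so that $|\mathcal W|/h\to\zeta x-x_1>0$. For $m\in\mathcal W$ let

$$X(m)=(N_j/h)^{1/2}\,\mathbb M_{N_j}(m/N_j)=\sum_iw_i\epsilon_i,\qquad w_i=h^{-1/2}k_h(m-i)\mathbf 1(1\le i\le m).$$

Then $\|w\|_2\le C$, uniformly in $m$ and $j$. Once $x_0+\delta_j\le x_1$, we have $d_w(m)=R$. Consequently

$$X(m)=\tfrac12R\xi_m+\Gamma_m+\sum_iw_iQ_i, \tag{9}$$

where $\Gamma_m$ collects the contributions to $\frac12\sum w_iZ_i$ of the other sites of level $j$ and of all other levels.

The probability that $\mathcal W$ contains no marked site with $\theta_m>1/2$ is $(1-\lambda/4)^{|\mathcal W|}\to0$. The probability that it contains a marked site which is not active is at most $2L\lambda^2|\mathcal W|\le C\eta_j\to0$. Thus, with probability tending to one, some $m\in\mathcal W$ has $\xi_m>1/2$.

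Let $\tau$ be the first active site in $\mathcal W$. Condition on the marks of level $j$, on all its $\theta_m$ with $m\ne\tau$, and on the other levels. Then $\Gamma_\tau$ is fixed and $\xi_\tau$ is uniform. So $|\frac12R\xi_\tau+\Gamma_\tau|\le\sqrt j$ has conditional probability at most $2/\sqrt j$. By (8), the last term of (9) at $m=\tau$ is $O_P(1)$. This proves (ii).

Finally, let $\mathcal H$ contain some (C$_p$). We claim that

$$E\big[\mathbf 1(m\text{ active})\,(X(m)-\tfrac12R\xi_m)^2\big]\le C\lambda. \tag{10}$$

For the $Q$-term this follows from (8). For the other levels it follows from independence and $\varphi\le0.03$. For level $j$, the cross terms vanish, and two given sites are both active with probability at most $\lambda^2$. Its contribution is therefore at most

$$\lambda^2\sum_{m'}d_w(m')^2\le6\lambda\operatorname{Var}\sum_iw_iZ_i^j\le C\lambda .$$

Sum (10) over $\mathcal W$ and apply Markov's inequality. Outside an event of probability $O(j^{-1/2})$, we have $|X(m)-\frac12R\xi_m|\le j^{3/4}$ at every active site of $\mathcal W$. At a site with $\xi_m>1/2$ this gives $X(m)\ge j/4-j^{3/4}$, which proves (iii). □

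### 3.3. Hölder kernels

**Theorem 3.4.** *Use either type of weights, and let $0<\gamma<1$.*

*(i) Let $K$ be Hölder continuous of order $\gamma$, and assume (E). Then $\mathbb M_N\Rightarrow\mathbb M_\zeta$ if (D) and (V$_2$) hold and $\gamma>1/2$. The same is true if (C$_p$) holds for some $p>2$ and $\gamma>1/p$.*

*(ii) Both exponents are sharp. Let either $\gamma=1/2$ and $\mathcal H=\{\mathrm D,\mathrm C_2,\mathrm V_p\}$ with $p\ge2$, or $\gamma=1/p$ and $\mathcal H=\{\mathrm D,\mathrm C_p\}$ with $p>2$. For each $\zeta$ there is a non-negative, symmetric, compactly supported Hölder-$\gamma$ kernel with an $\mathcal H$-singular point in $(0,\zeta)$.*

*Proof.* A compactly supported $v\in BV$ satisfies $\omega_q(v,t)=O(t^{1/q})$. For $p>2$ it therefore belongs to $B^{1/2}_{q,1}\subset A_{2,q}$.

(i) Locally, $k$ is the sum of such a $v$ and a compactly supported Hölder function $g$. If $\gamma>1/2$, then $g\in B^{1/2}_{2,1}$. If $\gamma>1/p$, then (1) gives $g\in A_{2,q}$, because $\|\chi_j\|_q=2^{j/p}$ and $\|g_j\|_2=O(2^{-j\gamma})$. Theorem 3.2 covers every case except sampled weights under (C$_p$).

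The two types of weights differ by $O(h^{-\gamma})$. Under (C$_p$), the two processes thus differ by $O(h^{-\gamma})$ in $L^p$ at each of the $N$ grid points. Their uniform distance is $O_P(N^{1/p-\gamma})=o_P(1)$.

(ii) The Rudin–Shapiro signs $\varsigma_n$ satisfy $\sup_x|\sum_{n<m}\varsigma_ne^{inx}|\le C\sqrt m$ (Rudin 1959). Put

$$P_j(x)=\sum_{2^j\le n<2^{j+1}}\varsigma_n\cos nx,\qquad g=\sum_{j\ge0}2^{-j(1/2+\gamma)}P_j .$$

By summation by parts, $P_j'$, $P_j$ and the mean-zero primitive of $P_j$ are bounded by $C2^{3j/2}$, $C2^{j/2}$ and $C2^{-j/2}$, respectively. In particular, $g$ is Hölder of order $\gamma$. Choose a kernel of the required kind with $k(x)=\|g\|_\infty+g(4\pi x/\zeta)$ on $[0,\zeta]$.

Suppose that $(0,\zeta)$ contains no singular point. Our spaces are invariant under translations and dilations, so the periodic function $g$ is everywhere locally in $\mathcal K(\mathcal H)$. Take $\phi\in C_c^\infty$ with $\sum_l\phi(\cdot+2\pi l)=1$. By Lemma 3.1, $\phi g$ is a sum of compactly supported members of the spaces $\mathcal K(H)$. Also $|\widehat{\phi g}(n)|\asymp n^{-1/2-\gamma}$ for integers $n\ge1$.

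If $u\in A_{2,q}$, the Hausdorff–Young and Hölder inequalities give $\hat u\in L^s$, where $1/s=1/2+1/p$. If $u$ also has compact support, then $\hat u$ is its own convolution with a Schwartz function, and so

$$\sum_{n\in\mathbb Z}|\hat u(n)|^s<\infty. \tag{11}$$

In the case $\gamma=1/p$, $p>2$, we have $\phi g\in A_{2,q}$. Then (11) contradicts $|\widehat{\phi g}(n)|^s\asymp1/n$.

In the case $\gamma=1/2$, we have $\phi g=u+v$ with compact supports, where $u\in A$ and $\sum_j2^{j/2}\omega_1(v,2^{-j})<\infty$. By (11) with $s=1$, $\sum_j|\int uP_j|<\infty$. Splitting $v$ into $v-\chi_j*v$ and $\chi_j*v$, and integrating the second term by parts, gives

$$\Big|\int vP_j\Big|\le C2^{j/2}\|v-\chi_j*v\|_1+C2^{-j/2}\|(\chi_j*v)'\|_1\le C2^{j/2}\omega_1(v,2^{-j}).$$

Hence $\sum_j|\int\phi gP_j|<\infty$. But $\int\phi gP_j=\int_0^{2\pi}gP_j=\pi$ for every $j$, a contradiction. □

**Remark 3.1.** By part (i), the kernels of part (ii) have the usual continuous Gaussian limit when the errors are independent signs. By Theorem 3.3 they fail for certain triplewise independent signs satisfying (D). The failure is therefore not caused by an irregular limit process.

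**Remark 3.2.** If the absolute sizes of the jumps of $k$ in $[0,\zeta/2]$ are not summable, that interval contains a singular point for $\{\mathrm D,\mathrm C_2\}$, since members of $A$ are continuous. Such a kernel can have finite $r$-variation for every $r>1$. So the class of Norvaiša and Račkauskas (2019) cannot be handled by the invariance principle and summable covariances alone.

## 4. Sequential stopping rules

**Theorem 4.1.** *(i) Under the assumptions of Theorem 3.2, for all $c>0$ and $x\in(0,1]$,*

$$P(S_N^*\le x)\to P\Big(\sup_{s\le x}\mathbb M_\zeta(s)>c\Big).$$

*(ii) For the errors of Theorem 3.3, every $c>0$ and every $x\in(x_0/\zeta,1]$,*

$$\liminf_jP(S_{N_j}^*\le x)\ge1/2 .$$

*The probability tends to one if $\mathcal H$ contains some (C$_p$). For the two-sided rule it always tends to one.*

*Proof.* The event $\{S_N^*\le x\}$ equals $\{\sup_{s\le x}\mathbb M_N(s)>c\}$. The supremum of a continuous Gaussian process can have an atom only at the left endpoint of its support (Tsirelson 1975). Here that endpoint is 0, because $\mathbb M_\zeta(0)=0$ and the zero function lies in the support of a centered Gaussian measure. So (i) follows from the continuous mapping theorem. Part (ii) follows from Theorem 3.3 and the symmetry of the errors. □

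For the Lipschitz kernels of Steland (2004), the answer to our question depends on a single number.

**Corollary 4.1.** *Let $K$ be Lipschitz continuous, use sampled weights, and let $N/h_N\to\zeta$.*

*(i) If $K(0)=0$, then (E) and summable covariances imply $\mathbb M_N\Rightarrow\mathbb M_\zeta$.*

*(ii) If $K(0)\ne0$, there are strongly mixing, triplewise independent signs satisfying (E), and integers $N_j\to\infty$, such that $S^*_{N_j}\to0$ in probability for every $c>0$.*

*Proof.* In case (i), $k$ is Lipschitz on $\mathbb R$ and hence locally in $B^{1/2}_{2,1}\subset A$. In case (ii), $k$ jumps at 0, so 0 is singular for $\{\mathrm C_2\}$. Apply Theorems 3.2 and 4.1(ii). □

**Remark 4.1.** The Epanechnikov, Gaussian and exponential kernels all fall under case (ii), but they are valid under (D). Lemma 3.1 of Steland (2004) states an increment variance of order $|t-s|^2$ for Lipschitz kernels and summable covariances. That bound needs the additional condition $K(0)=0$: for i.i.d. errors and $K=1$ near $[-\zeta,0]$, the limit is Brownian motion. The weak convergence asserted in his Theorem 3.1 is not contradicted, since his mixing assumptions imply (D) when the long-run variance is positive.

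## 5. Conclusions

Under (W), each of the assumptions considered justifies one space of kernels, and a finite set of them justifies exactly the sum of the spaces. Outside that sum the Gaussian approximation can fail completely at sufficiently long horizons, even for bounded mixing errors. In particular, weighting the newest observation discontinuously, as the common kernels do, requires more than the central limit theorem and summable covariances.

The counterexamples diverge along a subsequence and have no prescribed mixing rate. For sampled weights and moments of order $p>2$, we have proved necessity of our condition and found the sharp Hölder exponents, but we have not obtained a full characterization.
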